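# Degree Thresholds for Polynomial Subsolutions in Optimal Control of Killed Diffusions

Claude

*Autonomous unpublished manuscript*

***Abstract*— The article determines the degree at which polynomial subsolutions begin to detect the terminal cost of a killed diffusion when the horizon $T$ is long. The system is polynomial and time-invariant, with controlled drift and uncontrolled nondegenerate noise. The domain is compact and connected with smooth algebraic boundary, and the only cost is a positive terminal cost. Let $\Lambda=\lambda T$, where $\lambda$ is the principal eigenvalue of the Bellman operator. The best lower bound given by subsolutions of degree $d$ in time is exactly zero up to $d=\Lambda/2+1.855\ldots\Lambda^{1/3}+O(\log\Lambda)$. For $\Lambda^{1/3}\ll d-\Lambda/2\ll\Lambda^{1/2}$ it is asymptotic to a fixed proper fraction of the value, which is $\pi/4$ for the survival probability of Brownian motion on an interval. For $d-\Lambda/2\gg\Lambda^{1/2}$ it is asymptotically exact. For the sum of squares hierarchy, the threshold $\Lambda/2$ is established to leading order. Without control, all three regimes are established for that hierarchy, the second from $d-\Lambda/2\ge\Lambda^{1/3+\delta}$ on.**

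## I. Introduction

Fleming and Vermes [1] characterized the value function of a controlled diffusion as the supremum of the smooth subsolutions of its Hamilton-Jacobi-Bellman equation. Pakniyat and Vasudevan [2] adapted this approach to finite horizons and to processes killed on the boundary of a compact set, and approximated the supremum by a sum of squares (SOS) hierarchy. They close with a warning about systems with large diffusion coefficients. In such systems, as over long horizons, few sample paths survive to pay the terminal cost. We ask how large the degree must be before the hierarchy notices these paths, and what it reports when it first does.

Moment relaxations of exit problems were developed in [3], [4]. For a fixed horizon, Xue [5] proved that polynomial certificates of some finite degree verify every strict lower bound on the survival probability of a nondegenerate diffusion. Convergence rates for a fixed control or exit problem are given in [6], [7], and SOS bounds on escape rates in [8]. An example from static optimization in which the required order diverges with a parameter is studied in [9]. These works do not determine how the degree depends on the horizon, and we know of no earlier result that does so for killed diffusions.

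Our first objective is to answer the question for subsolutions that are polynomial in time and arbitrary in space. We assume time-invariant polynomial data, a smooth domain, nondegenerate uncontrolled noise and a purely terminal cost $L>0$. Let $(\lambda,\varphi)$ be the principal eigenpair of the Bellman operator and $\Lambda=\lambda T$. The value is asymptotic to $c_+\varphi(x_0)e^{-\Lambda}$ for a constant $c_+$ that is strictly larger than $c_-:=\min L/\varphi$. As $T\to\infty$, the best bound of degree $d=\Lambda/2+\Delta$ behaves as follows.

| Excess degree $\Delta$ | Bound divided by value |
|---|---|
| $\Delta\le 1.855\ldots\Lambda^{1/3}-C\log\Lambda$ | equals $0$ |
| $\Lambda^{1/3}\ll\Delta\ll\Lambda^{1/2}$ | tends to $c_-/c_+$ |
| $\Delta\gg\Lambda^{1/2}$ | tends to $1$ |

Thus there is a growing range of degrees over which the bound has the correct exponent and stalls at the wrong constant. Our second objective is to carry these results over to the hierarchy of [2], with its total degree and its quadratic modules. We obtain the leading term of the threshold for controlled systems. For uncontrolled systems we obtain all three regimes, with $\Lambda^{1/3+\delta}$ in place of $\Lambda^{1/3}$ in the second.

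The factor $1/2$ reflects the classical fact that $e^{-s}p(s)$, with $\deg p=d$, essentially lives on $[0,2d]$; see [10] for the general theory. Extreme zeros of orthogonal polynomials were used for Lasserre's upper bounds in [11]. Approximation of exponentials in absolute error, which leads to different degrees, is treated in [12].

Section II states the problem, and Section III describes the value function over long horizons. Section IV collects the estimates on polynomials in time. Section V establishes the three regimes. Section VI constructs SOS certificates and gives examples, and Section VII concludes.

## II. Problem Statement

### A. Dynamics and Cost

We consider
$$dx_s=f(x_s,u_s)\,ds+g(x_s)\,dw_s \tag{1}$$
with nonanticipative $U$-valued inputs and a fixed initial state $x_0\in X^0$. The process is killed at its first arrival time $\theta$ on the boundary $X^\partial$. We assume the following throughout.

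**A1.** The set $X=\{h\ge0\}\subset\mathbb R^n$ is compact, $h$ is a polynomial, $X^0=\{h>0\}$ is connected, and $\nabla h\ne0$ on $X^\partial=\{h=0\}$. The set $U$ is nonempty, compact and basic semi-algebraic.

**A2.** The functions $f,g,L$ are polynomials, and on $X$ the matrix $gg^\top$ is positive definite and $L>0$.

The system is called *uncontrolled* if $f$ does not depend on $u$. The running and leaving costs are zero, so the value is
$$V(T):=\inf_{\boldsymbol u}\ \mathbb E^{\boldsymbol u}_{x_0}\big\{L(x_T)\,\mathbb I_{\{\theta>T\}}\big\}. \tag{2}$$
For $L=1$ this is the survival probability that is guaranteed under every input.

### B. The Two Hierarchies

Put $\mathscr L^uF=\langle f,\nabla F\rangle+\frac12\mathrm{tr}(gg^\top\nabla^2F)$ and $\mathscr A^u=\partial_s+\mathscr L^u$. A *subsolution* is a function $v$ with
$$\mathscr A^uv\ge0\ \text{ on }[0,T]\times X\times U,\qquad v\le0\ \text{ on }[0,T]\times X^\partial,\qquad v(T,\cdot)\le L\ \text{ on }X.$$
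We denote by $B_d(T)$ the supremum of $v(0,x_0)$ over subsolutions $v=\sum_{i\le d}s^iv_i(x)$ with $v_i\in C^2(X)$.

Let $h_T=s(T-s)$. Let $h_X$ consist of $h$ and a redundant ball constraint, and let $h_U$ describe $U$ and include a ball constraint. We write $Q_{r}(\cdot)$ for the quadratic module truncated at total degree $r$. Following [2], $V_{2k}(T)$ is the supremum of $v(0,x_0)$ over polynomials of total degree at most $2k$ with
$$\mathscr Av\in Q_{2k}(h_T,h_X,h_U),\qquad -v\in Q_{2k}(h_T,h_X,-h),\qquad L-v(T,\cdot)\in Q_{2k}(h_X). \tag{3}$$
The generator $-h$, which is not displayed in [2], confines the second condition to the boundary. We always take $k$ large enough that $L\in Q_{2k}(h_X)$. Then $v=0$ is feasible, and Dynkin's formula gives
$$0\le V_{2k}\le B_{2k}\le V. \tag{4}$$

We use two representation theorems. By Putinar's theorem [13], a polynomial that is strictly positive on the set defined by one of these Archimedean modules belongs to the module. By Lukács' theorem [14], a polynomial $r\ge0$ on $[a,b]$ equals $\sigma_1+(s-a)(b-s)\sigma_2$, with $\sigma_i$ SOS and both terms of degree at most $\deg r+1$. If $\deg r\le2j-1$, it also equals $(s-a)\sigma_1+(b-s)\sigma_2$ with $\sigma_i$ SOS of degree at most $2j-2$.

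### C. The Principal Eigenpair

There are $\lambda>0$ and $\varphi\in C^2(X)$ such that
$$\min_{u\in U}\mathscr L^u\varphi=-\lambda\varphi,\qquad \varphi>0\ \text{ on }X^0,\qquad \varphi=0,\ \nabla\varphi\neq0\ \text{ on }X^\partial. \tag{5}$$
This follows from [15], Schauder estimates and Hopf's lemma. In the uncontrolled case $\varphi\in C^\infty(X)$.

Rescaling time preserves degrees, so **in all lemmas and proofs we take $\lambda=1$**, and hence $\Lambda=T$. We write $\Psi:=(\mathscr L^u+1)\varphi\ge0$. Constants may depend on the data but never on $T$.

## III. The Value Function over Long Horizons

### A. Preliminaries

Let $S_tF(x)$ be the value (2) for horizon $t$, initial state $x$ and continuous terminal cost $F$. It solves $\partial_tZ=\min_u\mathscr L^uZ$, which can be read as a linear equation with bounded drift. We use the following standard consequences [16], [17].

The semigroup $S_t$ is monotone, superadditive and positively homogeneous, and $S_t\varphi=e^{-t}\varphi$. The strong maximum principle and Hopf's lemma apply. For $t>0$, on uniformly bounded sets, $S_t$ is compact and continuous from $L^1(X)$ into $C^1(X)$. If $F\in C_c^\infty(X^0)$, the solution is $C^{1,2}$ on $[0,\infty)\times X$.

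Since $\mathscr L^uh^2=|g^\top\nabla h|^2>0$ on $X^\partial$, there is $C_0>0$ with
$$(\mathscr L^u+1)h^2+C_0\varphi>0\quad\text{on }X\times U. \tag{6}$$

The ideal $h\,\mathbb R[x]$ is dense in $C^2_0(X):=\{F\in C^2(X):F=0\text{ on }X^\partial\}$. To see this, approximate $F$ by a smooth function and subtract a collar extension of its small boundary values. Then divide by $h$ and approximate the quotient by polynomials.

### B. The Quasi-Stationary Law

Let $u^*(x)$ be a measurable minimizer in (5), and let $P_s$ be the killed semigroup of (1) under this feedback. Then $P_s\varphi=e^{-s}\varphi$ and $S_tF\le P_tF$. Every subsolution satisfies
$$v(s,\cdot)\le P_{s'-s}\,v(s',\cdot),\qquad 0\le s\le s'\le T. \tag{7}$$

*Lemma 3.1:* There are a probability measure $\nu$ with positive density on $X^0$ and a normalization of $\varphi$ such that $\nu(\varphi)=1$ and $\nu P_s=e^{-s}\nu$. Moreover, for some $C,\alpha>0$, all $s\ge1$ and all bounded measurable $F$,
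$$|e^sP_sF-\nu(F)\varphi|\le Ce^{-\alpha s}\,\nu(|F|)\,\varphi. \tag{8}$$

*Proof:* The argument is the classical one of Doeblin. For a smooth domain, smooth nondegenerate diffusion and bounded drift, the density of $P_1$ is comparable to $\mathrm{dist}(x,X^\partial)\,\mathrm{dist}(y,X^\partial)$ by [18]. Hence the Markov semigroup $\hat P_sF=e^sP_s(\varphi F)/\varphi$ has at time $1$ a density comparable to $\varphi(y)^2$, uniformly in $x$.

It therefore has a unique invariant law $\varpi$, with density comparable to $\varphi^2$, and converges to it exponentially in total variation, uniformly in $x$. Apply this convergence at time $s-1$ to the function $\hat P_1F$, which is bounded by $C\varpi(|F|)$. This gives $|\hat P_sF-\varpi(F)|\le Ce^{-\alpha s}\varpi(|F|)$. Finally, scale $\varphi$ so that $\nu:=\varpi/\varphi$ has mass one. ∎

*Lemma 3.2:* Let $c_-:=\min_{X^0}L/\varphi$. There is $c_+>c_-$ such that $e^tS_tL/\varphi\to c_+$ uniformly on $X^0$. In the uncontrolled case $c_+=\nu(L)$.

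*Proof:* The function $Y(t)=e^tS_tL\ge0$ satisfies $Y(t+s)\le e^sP_sY(t)$. Hence $\nu(Y(t))$ decreases to a limit $c_+$, and it is constant in the uncontrolled case. By (8), $\limsup_{t}\sup_xY/\varphi\le c_+$.

The family $\{Y(t)\}_{t\ge1}$ is precompact in $C^1(X)$. Each limit point at infinity is at most $c_+\varphi$ and has $\nu$-integral $c_+$, so it equals $c_+\varphi$. By (5), convergence in $C^1$ gives uniform convergence of the ratio.

The function $L-c_-\varphi$ is nonnegative and not zero, so $S_1(L-c_-\varphi)\ge\varepsilon\varphi$ for some $\varepsilon>0$. Superadditivity and monotonicity give $Y(t)\ge(c_-+\varepsilon)\varphi$ for $t\ge1$. ∎

## IV. Polynomials in Time

### A. Gauss–Laguerre Quadrature

Let $p_j$ be the orthonormal polynomials for the weight $e^{-s}$ on $[0,\infty)$, with positive leading coefficients. Their largest zeros satisfy [19, §18.16]
$$\xi_j=4j-2^{2/3}|a_1|(4j)^{1/3}+O(1), \tag{9}$$
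where $a_1=-2.3381\ldots$ is the first zero of the Airy function. The Gauss rule at the zeros of $p_j$ has positive weights and is exact up to degree $2j-1$.

For a polynomial $r$, the function
$$q(s)=-e^s\int_s^\infty e^{-t}r(t)\,dt \tag{10}$$
is a polynomial of the same degree, and $q'-q=r$.

*Lemma 4.1:* If $\deg r\le2j-1$, $r\ge0$ on $[0,S]$ and $S\ge\xi_j+1$, then
$$\int_0^\infty e^{-t}|r|\,dt\le2S\int_0^\infty e^{-t}r\,dt.$$

*Proof:* Write $r=t\sigma_1+(S-t)\sigma_2$, and let $\langle\cdot\rangle$ denote integration against $e^{-t}dt$. Quadrature gives $\langle t\sigma_2\rangle\le\xi_j\langle\sigma_2\rangle$. Thus $\langle r\rangle\ge\langle t\sigma_1\rangle+\langle\sigma_2\rangle$, while $\langle|r|\rangle\le\langle t\sigma_1\rangle+(S+\xi_j)\langle\sigma_2\rangle$. ∎

### B. Polynomials that Imitate the Exponential

*Lemma 4.2:* There are polynomials $\sigma$ of degree less than $j$, one for each large $j$, such that $\sigma^2e^{-s}$ is a probability density and, for every fixed $N$,
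$$\int_0^\infty(s-4j)^{2N}\sigma^2e^{-s}ds=O(j^{2N/3}). \tag{11}$$

*Proof:* Let $b=j^{1/3}$ and fix a nonzero $\chi\in C_c^\infty((1,2))$. Consider $\sum_ic_ip_i$ with $c_i=\chi((j-i)/b)$. By the recurrence $sp_i=(i+1)p_{i+1}+(2i+1)p_i+ip_{i-1}$, multiplication by $s-4j$ replaces $c_i$ with
$$i(c_{i+1}-2c_i+c_{i-1})+(c_{i+1}-c_i)+(4i+2-4j)c_i.$$
Since $j/b^2=b$, this equals $b\,\chi_1((j-i)/b)$ for a function $\chi_1$ with $\|\chi_1\|_{C^m}\le C_m\|\chi\|_{C^{m+2}}$ for all $m$. The support grows by at most $1/b$ on each side. After $N$ steps there are $O(b)$ nonzero coefficients, each of size $O(b^N)$. As $\sum c_i^2$ is comparable to $b$, normalization gives (11). ∎

*Lemma 4.3:* For fixed $\delta\in(0,1/6)$ and large $T$, there is a polynomial $q$ of degree at most $T/2+T^{1/3+\delta}$ such that
$$|e^{-s}q-1|\le T^{-3},\qquad |q'-q|\le T^{-3}q\qquad\text{on }[-1,T+1].$$

*Proof:* Take $j=\lfloor T/4+T^{1/3+\delta}/2\rfloor$, so that $4j-(T+2)\ge T^{1/3+\delta}$. By (11), $\int_0^{T+2}\sigma^2e^{-s}ds=O(T^{-N})$ for every $N$. On an interval of length one, expansion in Legendre polynomials gives $\sup\sigma^2\le j^2\int\sigma^2$. Hence $\sigma^2e^{-s}=O(T^{-N})$ uniformly on $[0,T+2]$, for every $N$. Let $\tilde q$ be given by (10) with $r=-\sigma^2$, and put $q(s)=\tilde q(s+1)/e$. ∎

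### C. Resolution near the Terminal Time

The next lemma is a weighted Bernstein–Walsh estimate. It shows that a polynomial which spends nearly all of its degree on exponential decay has little left to vary on a time scale of order one.

*Lemma 4.4:* Let $S$ be large, $\deg p\le d$, and $|p(t)|\le e^{-t}$ on $[0,S]$. If $H\ge1$ satisfies $H^3\le S$ and $(d-S/2)_+^2H\le S$, then $|(e^tp)'|\le C/H$ on $[0,H/2]$, with an absolute constant $C$.

*Proof:* Substitute $t=\frac S2(1-\cosh\omega)$ with $\mathrm{Re}\,\omega\ge0$. The expression
$$p(t)\exp\big(-d\omega+\tfrac S2(1-e^{-\omega})\big)$$
is a bounded analytic function of $e^\omega$ outside the unit disk. On the unit circle its modulus is $e^t|p(t)|\le1$. The maximum principle yields
$$|e^tp(t)|\le\exp\mathrm{Re}\big[(d-\tfrac S2)\omega-\tfrac S2(\sinh\omega-\omega)\big].$$
For complex $|t|\le H$ we can take $|\omega|\le C\sqrt{H/S}$, so the exponent is bounded above by a constant. Cauchy's estimate completes the proof. ∎

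### D. A Polynomial Clock

Put $I:=[-1/T,\,T+1/T]$.

*Lemma 4.5:* For fixed $\rho\in(0,1/2)$ and large $T$, there is a polynomial $z$ of degree $O(\sqrt T)$ with $z(0)=1$ and
$$|(1+t)z-1|\le\rho/2,\qquad|z'/z+z|\le\rho\qquad\text{on }I.$$

*Proof:* Let $\zeta$ be the decreasing affine map of $I$ onto $[-1,1]$. Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m=\lceil R\sqrt T\rceil$, and set
$$p(t)=\frac{\mathcal T_m(\zeta(t))-\mathcal T_m(\zeta(0))}{\mathcal T_m(\zeta(-1))-\mathcal T_m(\zeta(0))},\qquad z=\frac{1-p}{1+t}.$$
Then $z$ is a polynomial because $p(-1)=1$. We have $\mathcal T_m(\zeta(-1))\to\cosh2R$, and $|\mathcal T_m'|\le m^2$ on $[-1,1]$. So $|p|+|p'|=O(R^2e^{-2R})$ on $I$ for $R\ge1$ and large $T$. Since $z'/z+z=-p'/(1-p)-p/(1+t)$, a large fixed $R$ suffices. ∎

## V. Subsolutions of Bounded Degree

### A. The Threshold

*Lemma 5.1:* If $\xi_j>T$, then $B_{2j-1}(T)>0$. There is $C$ such that $B_{2j-1}(T)=0$ whenever $T$ is large and $\xi_j\le T-C\log T$.

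*Proof:* If $q(0)>0$ and $q'\ge q$ on $[0,T]$, then $q>0$ there, and
$$v=c_-\,q(s)\varphi(x)/q(T) \tag{12}$$
is a subsolution by (5). For $\xi_j>T$, take $r=(T-s)\big(p_j(s)/(s-\xi_j)\big)^2$ in (10). Only the node $\xi_j$ contributes to the quadrature, so $q(0)>0$. This proves the first claim.

Now let $v$ be any subsolution of degree at most $2j-1$ in $s$. Run the process under $u^*$ until it is killed, ignoring the horizon. By (8), $\theta$ has an exponential moment, so for every $s$,
$$v(s,x)=\mathbb E_x\Big\{v(s+\theta,x_\theta)-\int_0^\theta\mathscr A^{u^*}v(s+t,x_t)\,dt\Big\}. \tag{13}$$
For the initial law $\nu$, the identity $\nu P_t=e^{-t}\nu$ and the Markov property show that $(\theta,x_\theta)$ has law $e^{-t}dt\otimes\beta$, where $\beta$ is a probability measure on $X^\partial$.

Put $\pi=\nu+\beta$. Define $R=\mathscr A^{u^*}v$ on $X^0$ and $R=-v$ on $X^\partial$. Then (13) gives
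$$\nu(v(s,\cdot))=-\int_0^\infty e^{-t}\pi\big(R(s+t,\cdot)\big)dt,\qquad \nu(|v(s,\cdot)|)\le\int_0^\infty e^{-t}\pi\big(|R(s+t,\cdot)|\big)dt.$$
For each $x$, the function $R(s+\cdot\,,x)$ is a polynomial of degree at most $2j-1$ that is nonnegative on $[0,T-s]$. If $T-s\ge\xi_j+1$, Lemma 4.1 therefore yields
$$\nu(|v(s,\cdot)|)\le-2T\,\nu(v(s,\cdot)).$$
In particular $\nu(v(s,\cdot))\le0$. By (7) and (8),
$$v(0,x_0)\le e^{-s}\varphi(x_0)\,\nu(v(s,\cdot))\,\big(1-2CTe^{-\alpha s}\big).$$
For $s=(2/\alpha)\log T$ and large $T$, the right-hand side is nonpositive. ∎

### B. The Plateau

*Lemma 5.2:* Let $\Delta=d-T/2=o(\sqrt T)$. Then $\limsup e^TB_d\le c_-\varphi(x_0)$. If also $\Delta/T^{1/3}\to\infty$, then $e^TB_d\to c_-\varphi(x_0)$.

*Proof:* Let $v$ be a subsolution of degree at most $d$ in time. Put $y(s)=e^{T-s}v(s,\cdot)$ and $M(s)=\nu(y(s))$. By (7) and Lemma 3.1, $M$ is nondecreasing and $y\le C_1$, with $C_1>0$ independent of $v$ and $T$. Hence $\nu(|y(s)|)\le2C_1-M(s)$.

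Fix $K\ge1$ so large that $\varepsilon:=Ce^{-\alpha K}<1$. By (7) and (8),
$$e^Tv(0,x_0)\le\varphi(x_0)\big[(1-\varepsilon)M(K)+2\varepsilon C_1\big]. \tag{14}$$
It suffices to bound $M(K)$ when it is positive. In that case $\nu(|y(s)|)\le2C_1$ on $[K,T]$.

Apply Lemma 4.4 with $S=T-K$ to $p(t)=\nu(\chi\, v(T-t,\cdot))/(2C_1)$, where $\chi$ is the sign of $y(T)-y(T-K)$. Because $\Delta=o(\sqrt T)$, we can let $H\to\infty$. Thus, uniformly in $v$,
$$\nu(|y(T)-y(T-K)|)=o(1).$$
On the other hand, (7) and (8) give $y(T-K)\le(M(T)+2\varepsilon C_1)\varphi$. The positive part of $y(T)-M(T)\varphi$ therefore has $\nu$-integral at most $2\varepsilon C_1+o(1)$. This function has mean zero, so the same is true of its negative part. Since $y(T)\le L$,
$$\nu\big((M(T)\varphi-L)^+\big)\le2\varepsilon C_1+o(1).$$
The map $c\mapsto\nu((c\varphi-L)^+)$ is nondecreasing and is positive for $c>c_-$. Given $\eta>0$, we conclude that $M(K)\le M(T)\le c_-+\eta$ if first $K$ and then $T$ is large. With (14), this proves the upper bound.

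For the lower bound, let $j=\lfloor(d+1)/2\rfloor$ and $D=4j-T\ge2\Delta$. Take $r=(T-s)\sigma^2$ in (10), with $\sigma$ from Lemma 4.2. For $s\le T$ we have $T-s\le(4j-s)^2/D$. So (11) gives
$$q(0)\ge D-O(T^{1/3}),\qquad 0\le e^{-T}q(T)-q(0)=\int_0^Te^{-s}r\,ds=O(T^{2/3}/D).$$
Hence $e^Tq(0)/q(T)\to1$, and (12) attains the bound asymptotically. ∎

### C. Recovery of the Value

To leave the plateau, we add a layer near the terminal time. Write $t=T-s$ and $E[Y]:=-\partial_tY+(\mathscr L^u+1)Y$. For
$$v(s,x)=q(s)\,Y(T-s,x)/q(T) \tag{15}$$
we have
$$q(T)\,\mathscr A^uv=q\,E[Y]+(q'-q)\,Y. \tag{16}$$
We choose $Y$ of the form
$$Y=\gamma(t)\varphi+z(t)^2\,\Theta(z(t),x),\qquad\gamma(t)=c+2\kappa-\kappa\int_0^tz^2. \tag{17}$$
With $\omega=z'/z+z$, differentiation gives $E[Y]=\gamma\Psi+z^2G$, where
$$G(z,\omega,x,u)=\kappa\varphi+(\mathscr L^u+1)\Theta+(z-\omega)(2\Theta+z\,\partial_z\Theta).$$

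*Lemma 5.3:* For each $c\in(0,c_+)$ there are $\kappa>0$, $\rho\in(0,1/2)$ and $\Theta\in h\,\mathbb R[z,x]$ such that, on $X\times U$,
$$c\Psi/z^2+G\ge\rho\quad(0<z\le1+\rho,\ |\omega|\le\rho),\qquad(c+2\kappa)\varphi+\Theta(1,\cdot)<L. \tag{18}$$

*Proof:* By Lemma 3.2 and the continuity of $S_K$, there are $K\ge1$ and $F\in C_c^\infty(X^0)$ with $0\le F<L$ and $e^KS_KF\ge c\varphi$. Then $Y^1=e^tS_tF$ satisfies $Y^1\ge c\varphi$ for all $t\ge K$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,K]$ and to $0$ on $[K+1,\infty)$. For $Y^0=\chi Y^1+(1-\chi)c\varphi$,
$$E[Y^0]=\chi E[Y^1]+(1-\chi)c\Psi-\chi'(Y^1-c\varphi)\ge0.$$
Write $Y^0=c\varphi+z^2\Theta^0(z,x)$ with $z=1/(1+t)$. The function $\Theta^0$ vanishes near $z=0$ and belongs to $C([0,1];C^2_0(X))\cap C^1([0,1];C(X))$. The last inequality says that $c\Psi/z^2+G\ge0$ on $(0,1]$ for $\Theta=\Theta^0$ and $\kappa=\omega=0$.

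Replace $\Theta^0$ by $\Theta^0+\eta h^2$ and put $\kappa=\eta C_0$. By (6), $c\Psi/z^2+G$ now has a positive lower bound. For small $\eta$ the second inequality in (18) also holds, since $F<L$.

Bernstein approximation in $z$ converges in both norms above, and the coefficients can be approximated from $h\,\mathbb R[x]$. We may therefore take $\Theta\in h\,\mathbb R[z,x]$. Uniform continuity provides $\rho$. ∎

*Lemma 5.4:* If $(d-T/2)/\sqrt T\to\infty$, then $e^TB_d\to c_+\varphi(x_0)$.

*Proof:* The upper bound follows from (4) and Lemma 3.2. For $c\in(0,c_+)$, define $v$ by (15) and (17), using Lemmas 4.3, 4.5 and 5.3. Its degree in time is at most $T/2+O(\sqrt T)$.

On $I$ we have $1/(2T)\le z\le1+\rho$ and $\gamma\ge c$, and $Y$ is bounded uniformly in $T$. Hence $E[Y]\ge\rho/(4T^2)$, and (16) is at least $q\,(\rho/(4T^2)-O(T^{-3}))>0$. The function $v$ vanishes on $X^\partial$, and $v(T,\cdot)<L$ by (18). Finally, $e^Tv(0,x_0)\ge c\varphi(x_0)-o(1)$. Let $c\uparrow c_+$. ∎

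Combining (9) with Lemmas 3.2, 5.1, 5.2 and 5.4, and restoring $\lambda$, we obtain the main result of this section.

*Theorem 5.5:* Assume A1 and A2. Let $T\to\infty$, $\Lambda=\lambda T$ and $\Delta=d-\Lambda/2$.

1. The least $d$ with $B_d(T)>0$ is
$$\Lambda/2+2^{-1/3}|a_1|\,\Lambda^{1/3}+O(\log\Lambda).$$
2. If $\Delta/\Lambda^{1/3}\to\infty$ and $\Delta/\Lambda^{1/2}\to0$, then $B_d/V\to c_-/c_+\in(0,1)$.
3. If $\Delta/\Lambda^{1/2}\to\infty$, then $B_d/V\to1$.

*Remark 5.6:* The proof uses only continuity and positivity of $L$. Consider an uncontrolled system with time-independent polynomial running and leaving costs $l$ and $\ell$. Let $J$ solve $\mathscr LJ+l=0$ with $J=\ell$ on $X^\partial$. Subtracting $J$ preserves the degree in time, so if $L>J$ on $X$, the theorem applies to $B_d-J(x_0)$ and $V-J(x_0)$. Below the threshold, the bound equals the infinite-horizon cost $J(x_0)$, however large $L$ is.

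## VI. Sum of Squares Representations

By (4), the upper bounds of Section V apply to $V_{2k}$. The lower bounds need certificates, and the difficulty is that the modules in (3) lack the product generator $h_Th$. We overcome it by using nonnegativity on a time interval slightly larger than $[0,T]$.

The boundary condition is immediate. All our subsolutions are multiples of $h$, and any polynomial is a difference of two sums of squares whose degrees exceed its own by at most one.

### A. Controlled Systems

*Theorem 6.1:* Assume A1 and A2. The least $k$ with $V_{2k}(T)>0$ is $(1+o(1))\lambda T/4$ as $T\to\infty$. If $k\ge(1+\varepsilon)\lambda T/4$ for a fixed $\varepsilon>0$, then $T^{-1}\log V_{2k}(T)\to-\lambda$.

*Proof:* The lower bound on $k$ and the upper bound on $V_{2k}$ follow from (4), Theorem 5.5 and Lemma 3.2.

Fix $\eta>0$ and put $\mu=1+\eta$. By (6), $(\mathscr L^u+\mu)(\varphi+\eta h^2/C_0)>0$ on $X\times U$. By density, there are $\psi\in h\,\mathbb R[x]$ and $\rho>0$ such that $\psi(x_0)>0$ and $G_\pm:=(\mathscr L^u+\mu\pm\rho)\psi>0$ on $X\times U$.

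Shifting and rescaling Lemma 4.3 gives a polynomial $q$ of degree at most $\mu(1+2\eta)T/2+o(T)$. It satisfies $|q'-\mu q|\le\rho q$ on $[-\eta T,(1+\eta)T]$, and $q(0)/q(T)\sim e^{-\mu T}$. We have
$$\mathscr A^u(q\psi)=b_+G_++b_-G_-,\qquad b_\pm=\tfrac12\big(q\pm(q'-\mu q)/\rho\big),$$
and $b_\pm\ge0$ on that interval. By Lukács' theorem, $b_\pm=\sigma_{1,\pm}+\tau\sigma_{2,\pm}$ with $\tau=(s/T+\eta)(1+\eta-s/T)$.

In the variables $(s/T,x,u)$, the polynomials $G_\pm$ and $\tau G_\pm$ are independent of $T$ and positive on $[0,1]\times X\times U$. Putinar's theorem certifies them at a fixed degree. It also certifies $L-c\psi$ for a small $c>0$. Thus $v=cq\psi/q(T)$ satisfies (3) at degree $\deg q+O(1)$, and $v(0,x_0)\sim c\psi(x_0)e^{-\mu T}$. Let $\eta\downarrow0$. ∎

### B. Certificates for Smooth Functions

From here on the system is uncontrolled. Scale space so that $X\subset(-1,1)^n$, and put $\mathbb B=[-1,1]^n$. Extend $\varphi/h$ to a function $\Phi\in C^\infty(\mathbb R^n)$, and extend $\varphi$ as $h\Phi$. Fix $\delta\in(0,1/6)$ and let $m=\lceil T^\delta\rceil$. Let $\varphi_m$ be $h$ times the Chebyshev expansion of $\Phi$ truncated at total degree $m$.

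Consider fixed functions $F=F_0+\mathscr D\varphi$, where $F_0$ is a polynomial and $\mathscr D$ is a differential operator with polynomial coefficients. Write $F_m=F_0+\mathscr D\varphi_m$. Then $F_m\to F$ uniformly on $\mathbb B$, faster than any power of $m$.

The next lemma uses the known device of approximating smooth square roots (cf. [20], [21]) and absorbing the error through its Chebyshev coefficients (cf. [22]).

*Lemma 6.2:* Suppose that $F>0$ on $X$ or that $F\equiv0$ on $X$. For large $T$ and every polynomial $b(s)\ge0$ on $I$,
$$b\,(F_m+T^{-3})\in Q_{\deg b+Cm}(h_T,h_X).$$
If $F>0$ on $X$, the term $T^{-3}$ can be omitted, and $F_m\in Q_{Cm}(h_X)$.

*Proof:* Fix an integer $N>2n+6/\delta$, put $h_-=\max(-h,0)$, and define
$$\sigma_1=Ah_-^{N+1/2},\qquad\sigma_2=Ah_-^{N+1},\qquad\sigma_0=(F+\sigma_2^2)^{1/2}.$$
For large $A$ these functions are $C^N$ on $\mathbb B$. Indeed, if $F>0$ on $X$, then $F+\sigma_2^2>0$ on $\mathbb B$. If $F\equiv0$ on $X$, then $F$ is flat on $X^\partial$. In that case $F/\sigma_2^2$, extended by zero on $X$, is smooth and at most $1/2$ in modulus, and $\sigma_0=\sigma_2(1+F/\sigma_2^2)^{1/2}$.

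Let $\tilde\sigma_i$ be the Chebyshev truncations of degree $m$, and put
$$r_1=F_m-\tilde\sigma_0^2+\tilde\sigma_2^2,\qquad r_2=-\tilde\sigma_2^2-h\tilde\sigma_1^2.$$
These polynomials have degree $O(m)$. Since $h\sigma_1^2=-\sigma_2^2$, they are $O(m^{n-N})$ on $\mathbb B$. The sums $\|r_i\|_1$ of the moduli of their Chebyshev coefficients are therefore $O(m^{2n-N})$, and so at most $T^{-6}$.

Let
$$\tau=T^{-2}(s+1/T)(T+1/T-s)=T^{-2}(h_T+1+T^{-2}).$$
Then $\tau-T^{-2}$, $1-\tau$ and $1-\tau^2$ lie in $Q_4(h_T)$. For $a\in\{1,\tau\}$,
$$aF_m=a\tilde\sigma_0^2+(1-a)\tilde\sigma_2^2+h\tilde\sigma_1^2+ar_1+r_2. \tag{19}$$
The first three terms belong to the module. For a product $\mathcal T$ of Chebyshev polynomials in the $x_i$,
$$2(1\pm a\mathcal T)=(1\pm a\mathcal T)^2+(1-a^2)\mathcal T^2+(1-\mathcal T^2).$$
Telescoping writes $1-\mathcal T^2$ as a sum of squares multiplied by the polynomials $1-x_i^2\in Q(h_X)$. Hence $\|r_i\|_1+ar_i\in Q_{Cm}(h_T,h_X)$, and $h_T$ is not needed when $a=1$.

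By (19), $aF_m+2T^{-6}$ lies in the module. Since $\tau-T^{-2}$ does too, so do $F_m+T^{-3}$ and $\tau(F_m+T^{-3})$. Lukács' theorem on $I$ gives the first claim. For the remaining claims, apply the argument to $F$ minus a small positive constant. ∎

### C. Uncontrolled Systems

*Theorem 6.3:* Assume A1 and A2, and let the system be uncontrolled. Fix $\delta\in(0,1/6)$, and let $T\to\infty$, $\Lambda=\lambda T$ and $\Delta=2k-\Lambda/2$.

1. There is $C$ such that $V_{2k}=0$ for large $T$ if $\Delta\le2^{-1/3}|a_1|\Lambda^{1/3}-C\log\Lambda$.
2. If $\Delta\ge\Lambda^{1/3+\delta}$ and $\Delta/\Lambda^{1/2}\to0$, then $V_{2k}/V\to(\min_{X^0}L/\varphi)/\nu(L)<1$.
3. If $\Delta/\Lambda^{1/2}\to\infty$, then $V_{2k}/V\to1$.

*Proof:* Item 1 and the upper bounds follow from (4) and Theorem 5.5. For the lower bounds we use (15), with $q$ from Lemma 4.3 applied with $\delta/2$. In both cases we arrange that
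$$E[Y]=\gamma\Psi_m+\sum_ib_i(t)\,G_{i,m}(x). \tag{20}$$
Here the $G_i$ are finitely many fixed functions that are positive on $X$. The polynomials $\gamma$ and $b_i$ are nonnegative on $I$, $\gamma$ is bounded there, and $\sum_ib_i\ge1/(4T^2)$.

For item 2, take $c\in(0,c_-)$ and
$$Y=(c-C_0t/T^2)\varphi_m+T^{-2}h^2.$$
Then (20) holds with $b_1=T^{-2}$ and with $G_1$ the left-hand side of (6).

For item 3, take $c\in(0,c_+)$ and use (17) with $\varphi_m$ in place of $\varphi$. Since $\Psi=0$ on $X$, (18) gives $G(z,\pm\rho,x)\ge\rho$ on $[0,1+\rho]\times X$. Expand $G(z,\pm\rho,x)$ in the Bernstein basis $\beta_i(z)$ of $[0,1+\rho]$. For a large fixed degree the coefficients are positive on $X$, because under degree elevation they approach the values of the function uniformly. Each coefficient is $\kappa\varphi$ plus a polynomial. As $G$ is affine in $\omega$, we obtain (20) with the weights
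$$z^2(\rho\pm\omega)\beta_i(z)/(2\rho).$$
These are polynomials in $t$ of degree $O(\sqrt T)$, because $z^2\omega=zz'+z^3$. Their sum is $z^2$.

Choose $0<\varepsilon<\min_i\min_XG_i$. By (16) and (20),
$$q(T)\mathscr Av=q\gamma(\Psi_m+T^{-3})+\sum_iqb_i(G_{i,m}-\varepsilon)+(q'-q)Y+q\Big(\varepsilon\sum_ib_i-\gamma T^{-3}\Big).$$
Lemma 6.2 certifies the first two terms. The third is a sum of a fixed number of products $a(s)F_m(x)$, with $|a|\le\bar a:=CT^{-3}q$ on $I$. For $A>\max_X|F|$, the identity
$$aF_m+A\bar a=\tfrac12(\bar a+a)(A+F_m)+\tfrac12(\bar a-a)(A-F_m)$$
and Lemma 6.2 certify each product after the addition of $A\bar a$. What remains is $q\,(\varepsilon\sum_ib_i-O(T^{-3}))$. This is a polynomial in $s$ alone that is nonnegative on $[0,T]$, so Lukács' theorem certifies it.

For item 3, the terminal condition follows from (18) and Lemma 6.2. For item 2, write
$$L-v(T,\cdot)=(L-c\varphi_m-\varepsilon')+(\varepsilon'-T^{-2}h^2)$$
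with a small fixed $\varepsilon'>0$. Lemma 6.2 certifies the first bracket. The second has a certificate of fixed degree for large $T$, because $A-h^2\in Q(h_X)$ for large $A$.

The total degree is at most $T/2+T^{1/3+\delta/2}+O(T^\delta)$ for item 2 and $T/2+O(\sqrt T)$ for item 3. In both cases $e^Tv(0,x_0)\ge c\varphi(x_0)-o(1)$. Let $c\uparrow c_-$ and $c\uparrow c_+$, respectively. ∎

*Example 6.4:* Let $dx=\sigma\,dw$ on $X=[-1,1]$ with $L=1$. Then
$$\lambda=\frac{\pi^2\sigma^2}8,\qquad\varphi=\frac4\pi\cos\frac{\pi x}2,\qquad\nu(dx)=\frac\pi4\cos\frac{\pi x}2\,dx,$$
so $c_+=1$ and $c_-=\pi/4$. After a time change only $\sigma^2T$ matters, so the results also describe a fixed horizon with $\sigma\to\infty$. The hierarchy returns zero until its degree is about $\pi^2\sigma^2T/16$. It then returns asymptotically $\pi/4$ of the survival probability, and recovers the rest only after a number of further degrees of order $\sigma\sqrt T$. For Brownian motion in the unit ball of $\mathbb R^3$, the plateau is at $1/2$.

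## VII. Concluding Remarks

Under A1 and A2, the degree needed for any positive bound is asymptotically half the logarithm of the reciprocal of the value. This obstruction comes from polynomial dependence on time. No choice of spatial basis, positivity certificate or arithmetic precision removes it. It does not apply to bases that contain $e^{\lambda s}$, or to piecewise polynomial test functions such as those of [23]. The plateau has a practical consequence: over long horizons, near agreement between many successive relaxations does not indicate that the value has been reached.

We have not determined the limiting profiles inside the two windows where $\Delta$ is of order $\Lambda^{1/3}$ or $\Lambda^{1/2}$. For controlled systems, the plateau and the recovery are proved for $B_d$ only. Their extension to $V_{2k}$ remains open, since the eigenfunction $\varphi$ need not be smooth and its approximation may consume a significant part of the total degree.
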